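# Finite lists of constraints for marginalized DAGs: a dichotomy for graphs with no directed edge inside a district

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the margin of a discrete DAG model is defined by a finite list of polynomial equations and inequalities. Allowing zero probabilities, we answer this for every mDAG with no directed edge inside a district, a class containing all networks of independent sources. Either the graph is equivalent to one with a single latent variable per district, and a finite list always exists, or it is *universal*: every compact semi-algebraic set is an affine section of its model, for suitable finite state-spaces. A simple graphical condition separates the two cases. In the universal case some state-spaces admit no finite list, and descriptions that allow unions can require degree exponential in a power of the number of states. The dichotomy also holds for all mDAGs on three vertices, where it persists among strictly positive distributions.

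## 1. Introduction

### Distinguishing between causal models

Suppose that $Z\to X\to Y$, and that $X$ and $Y$ have a hidden common cause. Observational data can refute this explanation, because it implies the inequality of Pearl (1995):

$$\max_x\sum_y\max_z p(x,y\mid z)\le 1 .$$

For each choice of finite state-spaces, finitely many polynomial inequalities give a *complete* test of this model (Bonet, 2001). One would like such a list for every graph.

Evans (2014, 2018) found all the equations on the list: a marginal model has the same Zariski closure as its nested Markov model. The 2014 talk asks whether marginal models are semi-algebraic, and suggests that finding all their inequalities is computationally hard. We show that often there is no finite list to find, and for a large class of graphs we determine exactly when.

### Earlier work

Rosset, Gisin and Wolfe (2018) proved that the models of networks are compact and semi-algebraic. Such a set is a finite *union* of sets defined by lists of inequalities. Our results show that the union cannot be avoided, and that every compact semi-algebraic set occurs as a section.

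Sachs, Gabriel, Evans and Sjölander (2026) construct complete lists when each district has at most one latent variable. Within the classes studied here, we show that their condition is necessary up to equivalence of graphs. Bellot (2026) gives graphical conditions for a related property, the linearity of causal bounding problems.

One step of our proof concerns nonnegative matrix factorization. Shitov (2016) proved a universality theorem for the set of factorizations of a fixed matrix. We need an affine family of matrices with further properties, and construct it directly, using the change of basis in Vavasis (2009). Simulating an input by making several variables copy it is a device of Fritz (2012).

### Outline

Section 2 gives definitions and Section 3 the results. Section 4 treats graphs that have finite lists. Sections 5–7 prove universality, and Section 8 draws the consequences for inequalities. One lemma is proved after the references.

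## 2. Margins of DAG Models

### mDAGs

An **mDAG** $\mathcal G$ is a DAG on $V$ together with a family of subsets of $V$, the **bidirected edges**, none containing another. We add singleton edges so that every vertex lies in one. Each $X_v$ has a finite state-space $\mathfrak X_v$.

The **marginal model** $\mathcal M(\mathcal G)$ consists of the laws generated by

$$X_v=f_v\big(X_{\mathrm{pa}(v)},(U_e)_{e\ni v}\big),$$

where the latent variables $U_e$ are independent and unrestricted. They may be taken uniform on $[0,1]$. Zero probabilities, and hence constant variables, are allowed unless we say otherwise. Two mDAGs are **equivalent** if their models agree for all finite state-spaces.

A **cause** is a vertex or a bidirected edge. The children $\mathrm{ch}(s)$ of a bidirected edge $s$ are its members. We write $\mathrm{Pa}(v)$ for the set of all causes with child $v$.

### Districts

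A **district** is a connected component under bidirected edges. Number the vertices topologically. For a district $D$, let $q_D^v(x)$ be the probability that $f_u(x_{\mathrm{pa}(u)},U)=x_u$ for all $u\in D$ with $u\le v$. We omit $v$ when all of $D$ is included. Different districts use different latents, so

$$p(x_{\le v})=\prod_D q_D^v(x). \tag{1}$$

Dividing consecutive instances of (1) gives the formula of Tian and Pearl (2002):

$$q_D^v(x)=\prod_{u\in D,\ u\le v}p(x_u\mid x_{<u})\qquad\text{if } v\in D \text{ and } p(x_{<v})>0. \tag{2}$$

Call $\mathcal G$ **flat** if no directed edge has both ends in one district. Examples are the Verma graph, the Bell graphs, and all mDAGs without directed edges.

We often use the following standard fact.

**Lemma 1.** *Let $U_1,\dots,U_r$ be independent. If a finite-valued $Z$ is almost surely a function of $U_I$, and also of $U_J$, then it is almost surely a function of $U_{I\cap J}$.*

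*Proof.* Coding $Z$ by real numbers, $Z=E[E[Z\mid U_I]\mid U_J]=E[Z\mid U_{I\cap J}]$. ∎

## 3. Results

A model has a **finite list** if it is the set of distributions that simultaneously satisfy finitely many polynomial equations and weak or strict inequalities.

Call $\mathcal G$ **universal** if, for every compact semi-algebraic $S\subset\mathbb R^d$, there are finite state-spaces and an injective affine map $t\mapsto p_t$ from $\mathbb R^d$ into the Zariski closure of $\mathcal M(\mathcal G)$ with

$$p_t\in\mathcal M(\mathcal G)\iff t\in S .$$

Every $p_t$ satisfies all the equality constraints, so the shape of $S$ is due to inequalities alone. If we can also make $p_t$ strictly positive for $t\in S$, then $\mathcal G$ is **positively universal**.

Given bidirected edges $e,f$ and causes $s,s'$, possibly equal, put

$$V_A=\mathrm{ch}(s)\cap e,\qquad V_B=e\cap f,\qquad V_C=f\cap\mathrm{ch}(s').$$

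Call $(s,e,f,s')$ an **obstruction** if

- neither $\mathrm{ch}(s)$ nor $\mathrm{ch}(s')$ contains $V_B$, and
- no bidirected edge contains $V_A\cup V_B\cup V_C$.

These conditions force all three sets to be nonempty.

### Main results

**Theorem 2.** *For a flat mDAG $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ has no obstruction.*
2. *$\mathcal G$ is equivalent to an mDAG whose bidirected edges are disjoint.*
3. *$\mathcal M(\mathcal G)$ has a finite list for all finite state-spaces.*

*If they fail, then $\mathcal G$ is universal.*

For example, suppose there are no directed edges and each latent has at most two children. An obstruction then exists exactly when some vertex has two neighbours that are not leaves. So the graph is universal exactly when it contains a cycle or a path on five vertices. That path is the bilocal network of Branciard, Gisin and Pironio (2010).

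On three vertices we can drop flatness and impose positivity. Consider the **3-cycle**

$$X_i=f_i(U_i,U_{i+1})\qquad(i\bmod 3),$$

and the **unrelated confounding graph**, which is geared:

$$X_2=f_2(U_2,U_3),\qquad X_1=f_1(X_2,U_2),\qquad X_3=f_3(X_2,U_3).$$

**Theorem 3.** *Both of these graphs are positively universal.*

Up to relabelling, every three-vertex mDAG is equivalent to a DAG, the instrumental graph, or one of these two (Evans, 2016). DAGs and the instrumental graph have disjoint bidirected edges, so Theorem 3 completes the dichotomy on three vertices.

### Proof idea

Without an obstruction, the latents can be resampled from their observed effects until each district has only one.

With an obstruction, we can force the unrestricted latents to behave like a latent variable with exactly $k$ states, while its parameters stay hidden. Those parameters are determined up to a $k\times k$ matrix $g$. Nonnegativity places linear conditions on $g$ and $g^{-1}$, and these can express any polynomial system.

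## 4. Simplifications

**Proposition 4.** *A flat mDAG with no obstruction is equivalent to an mDAG with disjoint bidirected edges.*

*Proof.* Call two vertices *adjacent* if they share a bidirected edge.

**Step 1. Every set of pairwise adjacent vertices lies in a bidirected edge.** Otherwise take a minimal counterexample $K$ and distinct $a,b,c\in K$. Choose edges $e\supseteq K\setminus\{c\}$, $f\supseteq K\setminus\{a\}$ and $s\supseteq K\setminus\{b\}$. Then $b\in (e\cap f)\setminus s$, and $(s,e,f,s)$ is an obstruction because $V_A\cup V_B\cup V_C\supseteq K$.

**Step 2. Blocks.** Write $a\prec b$ if $\mathrm{Pa}(a)\subsetneq\mathrm{Pa}(b)$, or if the two sets are equal and $a<b$. This is a partial order, and comparable vertices are adjacent. The *blocks* are the connected components of the relation "adjacent and incomparable".

Each block lies in a bidirected edge. If not, Step 1 lets us take a shortest path $a_0,\dots,a_r$ in this relation whose ends are not adjacent. All other pairs on it are adjacent, so there are edges $e\supseteq\{a_0,\dots,a_{r-1}\}$ and $f\supseteq\{a_1,\dots,a_r\}$. By incomparability, we can choose

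$$s\in\mathrm{Pa}(a_0)\setminus\mathrm{Pa}(a_1),\qquad s'\in\mathrm{Pa}(a_r)\setminus\mathrm{Pa}(a_{r-1}).$$

This gives an obstruction, with $a_0\in V_A$ and $a_r\in V_C$.

Next suppose that $a\prec b$ lie in different blocks, and that $a'$ is adjacent to and incomparable with $a$. Then $a'$ is adjacent to $b$, hence comparable with it. Since $b\prec a'$ would imply $a\prec a'$, we get $a'\prec b$. Thus the whole block of $a$ precedes $b$.

Order the blocks by their last elements in a linear extension of $\prec$. Then, between different blocks, $\prec$ always points from the earlier to the later.

**Step 3. The new graph.** Let $\mathcal G^*$ have the blocks as its bidirected edges. Keep the directed edges of $\mathcal G$, and add $a\to b$ whenever $a\prec b$ lie in different blocks.

This graph is acyclic. New edges alone form no cycle, and an old edge $w\to a$ followed by a new edge $a\to b$ can be replaced by the old edge $w\to b$.

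To see that $\mathcal M(\mathcal G^*)\subseteq\mathcal M(\mathcal G)$, place each block's latent inside the latent of an edge containing the block. By induction along $\prec$, each vertex $b$ can compute from its causes in $\mathcal G$ every $X_a$ with $a\prec b$, and hence $X_b$.

**Step 4. Resampling.** The reverse inclusion uses the idea behind the edge-splitting rule of Evans (2016). By (1), it suffices to reproduce the law of each district $D$ of $\mathcal G$, with the values outside $D$ held fixed as parameters.

Add the blocks of $D$ in order. Let $K$ be the next block, and let $R_1,\dots,R_j$ be the components under adjacency of the union $R$ of the earlier blocks. Let $U^{(i)}$ collect the latent parents of $R_i$. These collections are disjoint. By flatness, $X_{R_i}$ depends only on $U^{(i)}$ and the parameters at $\mathrm{pa}(R_i)$.

If $b\in K$ is adjacent to $a\in R_i$, then $a\prec b$, so $b$ is also adjacent to the neighbours of $a$. Consequently $b$ either uses none of $U^{(i)}$, or has all of $R_i\cup\mathrm{pa}(R_i)$ as parents in $\mathcal G^*$.

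Vertices of the second kind can use the latent of $K$ to draw one common copy of $U^{(i)}$ from its conditional law given $X_{R_i}$. Do this independently for each $i$, and draw the latents that are not parents of $R$ from their original laws. These copies and $X_R$ have the correct joint law. Applying the original equations for $K$ completes the induction. ∎

The next proposition is the result of Sachs et al. (2026). We include a proof that covers zero probabilities.

**Proposition 5.** *If the bidirected edges are disjoint, then $\mathcal M(\mathcal G)$ has a finite list.*

*Proof.* Replace each latent by the finite tuple of response functions that it selects. Each $q_D^v(x)$ is then linear in the vector $r$ of latent probabilities. A distribution $p$ is in the model exactly when some $r$ satisfies all instances of (2). Indeed, by (1), the law generated by such an $r$ agrees with $p$ on the support of $p$, and hence everywhere.

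For each set of pairs $(v,x)$, the possible vectors of left sides of (2) form a polytope. Substitute the right sides into its defining linear inequalities, and multiply by the square of the product of all denominators. The resulting polynomials vanish when a denominator does, so these inequalities hold throughout the model. Conversely, those for the set $\{(v,x):p(x_{<v})>0\}$ imply that $p$ is in the model. ∎

## 5. Latent Variable Models

We index $k=9N$ latent states by the grid $\Gamma=[3]\times[3N]$. Let $\Lambda$ be the matrix whose columns are the indicator vectors in $\mathbb R^\Gamma$ of the horizontal and vertical lines of the grid.

**Proposition 6.** *Let $S\subset\mathbb R^d$ be compact and semi-algebraic. There are $N,n$ and real $n\times k$ matrices $P_t,Q$ with unit column sums, where $P_t$ is an injective affine function of $t\in\mathbb R^d$, such that $T_t=P_tQ^\top/k$ has the following properties.*

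*(a) It has a nonsingular $k\times k$ principal submatrix that does not depend on $t$.*

*(b) If $T_t$ is a sum of $k$ nonnegative matrices of rank at most one, then $t\in S$.*

*(c) If $t\in S$, then $T_t$ is strictly positive, and there is an invertible $g$ with*

$$g\Lambda=\Lambda,\qquad \Lambda^\top g=\Lambda^\top,\qquad P_tg\ge0,\qquad Qg^{-\top}\ge0 .$$

By (a), both factors have rank $k$, so $t\mapsto T_t$ is injective. The factors in (c) again have unit column sums.

*Proof.* **Step 1. Quadratic equations.** A closed semi-algebraic set has the form $\bigcup_a\{t:f_{ab}(t)\ge0\text{ for all }b\}$, with finitely many polynomials (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). So $t\in S$ exactly when

$$\prod_a\sum_b\big(f_{ab}(t)-w_{ab}^2\big)^2=0$$

has a real solution $w$.

Name the intermediate products, and put $z_0=t_0=1$ and $z_i=t_i$ for $i\le d$. We obtain equations that are linear in variables $z_0,\dots,z_m$ and in certain products $z_iz_j$ with $i,j\ge1$. They are solvable exactly when $t\in S$, and the solutions can be chosen uniformly bounded.

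**Step 2. A matrix and its inverse.** Use the indices $*$, then $0,\dots,m$, then two indices $\pi,\pi'$ for each product. Let $N$ be their number. For a constant $\rho>0$, consider

$$H=\begin{pmatrix}1&-\rho z^\top&0\\0&I&-\rho W\\0&0&I\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}1&\rho z^\top&\rho^2z^\top W\\0&I&\rho W\\0&0&I\end{pmatrix}.$$

Impose the following conditions on a unit upper triangular matrix $H$, where $\pi,\pi'$ belong to $z_iz_j$.

- *On columns of $H$:* it has the displayed zero pattern; $H_{*i}+\rho t_iH_{ii}=0$ for $0\le i\le d$; column $\pi$ of $W$ is a multiple of $e_j$; and column $\pi'$ is a multiple of $e_0+e_j$.
- *On rows of $H^{-1}$:* $W_{j\pi}=W_{j\pi'}$; $(z^\top W)_{\pi'}-(z^\top W)_\pi=z_i$; and the equations of Step 1 hold with $(z^\top W)_\pi$ in place of $z_iz_j$.

These force $W_{j\pi}=z_i$ and $(z^\top W)_\pi=z_iz_j$. They can therefore be met exactly when $t\in S$. Each condition is the vanishing of linear forms in a single column of $H$ or a single row of $H^{-1}$.

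**Step 3. The grid.** Define a $k\times N$ matrix $L$ and an $N\times k$ matrix $R$ by

$$L_{\cdot l}=(e_2-e_1)\otimes(e_{3l-1}-e_{3l-2}),\qquad R_{l\cdot}^\top=(e_2-e_3)\otimes(e_{3l-1}-e_{3l}).$$

Then $RL=I$, $R\Lambda=0$ and $\Lambda^\top L=0$.

Call the cells $(2,3l-1)$ *central*. Order $\Gamma$ by listing first the noncentral cells used by $L$, then the central cells in order, then the rest. The matrix

$$g=I+L(H-I)R \tag{3}$$

is unit upper triangular, has central block $H$, and satisfies $g\Lambda=\Lambda$ and $\Lambda^\top g=\Lambda^\top$. For any unit upper triangular matrix, the central block of the inverse is the inverse of the central block, because the central cells are consecutive.

Put $\eta=1/(100k)$. Choose $\rho$ so small that, for all $t\in S$ and the bounded solutions of Step 1, we have $\rho|t_i|\le\eta$, and every column of $g-I$ and row of $g^{-1}-I$ has $\ell_1$ norm at most $\eta$.

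**Step 4. The factors.** For $l\in\Gamma$, form two lists of linear forms on $\mathbb R^\Gamma$.

- $\Phi_l$ contains $v_a/4$ for all $a>l$. If $l$ is central, it also contains the forms of Step 2 for column $l$.
- $\Psi_l$ contains $w_a/4$ for all $a<l$. If $l$ is central, it also contains the forms of Step 2 for row $l$.

Scale the forms involving $t_i$ as $(v_*+\rho t_iv_i)/4$, and scale the other forms of Step 2 to have coefficients in $[-\frac14,\frac14]$. For $t\in S$, the $l$th coefficient of each form in either list is at most $\eta$ in absolute value. Pad all lists with zero forms to a common length $F\ge1$.

Let $P_t$ have the rows

$$e_l^\top+\eta\mathbf 1^\top,\qquad \mathbf 1^\top-e_l^\top\pm\phi\qquad(l\in\Gamma,\ \phi\in\Phi_l),$$

divided by their common column sum $1+k\eta+2F(k-1)$. Define $Q$ likewise from the $\Psi_l$. Thus $n=k(2F+1)$, and the rows of the first type give (a).

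If $\mathbf 1^\top v=1$, then $P_tv\ge0$ says precisely that

$$v_l\ge-\eta,\qquad |\phi(v)|\le1-v_l\qquad(l\in\Gamma,\ \phi\in\Phi_l). \tag{4}$$

**Step 5. Proof of (c).** Take $g$ from (3). Its $l$th column has $v_l=1$ and $\phi(v)=0$ for $\phi\in\Phi_l$. Every other column has $|\phi(v)|\le(1+\eta)/4\le1-v_l$. All entries are at least $-\eta$, so $P_tg\ge0$. In the same way $Qg^{-\top}\ge0$.

For positivity, consider the rows before division. Those of the first type are positive. Those of the second have one entry in $[-\eta,\eta]$ and the rest in $[\frac34,\frac54]$. Rows of different types therefore have inner product at least $-\eta+\eta(\frac34(k-1)-\eta)>0$. Two rows of the second type have inner product at least $\frac9{16}(k-2)-\frac52\eta>0$.

**Step 6. Proof of (b).** Let $t$ be arbitrary. Suppose that $v,w$ each sum to one, that $P_tv\ge0$ and $Qw\ge0$, and that $\langle v,w\rangle\ge1$. We claim that $v_l=w_l=1$ for some $l$.

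By (4), all entries lie in $[-\eta,1]$, and the negative entries of either vector total at most $0.01$ in absolute value. So $\|w\|_1\le1.02$, and some $v_l$ is at least $0.98$. It follows in turn that

$$\sum_{a\ne l}|v_a|\le0.04,\qquad w_l\ge0.96,\qquad\sum_{a\ne l}|w_a|\le0.06 .$$

Put $\alpha=1-v_l$ and $\beta=1-w_l$. By (4), $|v_a|\le4\alpha$ for $a>l$, and $|w_a|\le4\beta$ for $a<l$. Hence

$$1\le\langle v,w\rangle\le(1-\alpha)(1-\beta)+0.24\alpha+0.16\beta\le1-0.6\max(\alpha,\beta).$$

This proves the claim. All forms in $\Phi_l$ then vanish at $v$, and all forms in $\Psi_l$ vanish at $w$. In particular $\langle v,w\rangle=1$.

Now suppose $kT_t=\sum_{j=1}^k\lambda_jx_jy_j^\top$, with probability vectors $x_j,y_j$ and $\lambda_j\ge0$. Then $\sum_j\lambda_j=k$. As $T_t$ has rank $k$, we can write $x_j=P_tv_j$ and $y_j=Qw_j$, where $v_j,w_j$ sum to one and $\sum_j\lambda_jv_jw_j^\top=I$. Therefore

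$$\lambda_j\langle w_j,v_{j'}\rangle=\delta_{jj'} .$$

We have shown that $\langle w_j,v_j\rangle\le1$. So every $\lambda_j\ge1$, and hence every $\lambda_j=1$.

The claim now assigns an index $l(j)$ to each $j$. These are distinct, since $l(j)=l(j')$ gives $\langle w_j,v_{j'}\rangle=1$. After reordering, the $v_j$ are the columns of a unit upper triangular matrix, and the $w_j$ are the rows of its inverse. Its central block meets the conditions of Step 2, so $t\in S$. ∎

### Hiding the parameters

Let $P,Q$ have unit column sums. Consider two independent triples $(A_0,A_1,A_2)$ and $(C_0,C_1,C_2)$ with the possibly signed laws

$$\Pr\big(A_0=a,(A_1,A_2)=r\big)=P_{ar}/k,\qquad \Pr\big(C_0=c,(C_1,C_2)=r\big)=Q_{cr}/k, \tag{5}$$

where $r\in\Gamma$. Put $B=(1_{A_1=C_1},1_{A_2=C_2})$.

The *visible margins* are the laws of $(A_i,B,C_j)$, $(A_i,A_j)$ and $(C_i,C_j)$, for $i,j\in\{0,1,2\}$. Write $\theta_i(t)$ for the law of $(A_i,B,C_i)$ under $(P_t,Q)$.

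**Lemma 7.** *(a) If $t\in S$, some nonnegative pair of matrices has the same visible margins as $(P_t,Q)$.*

*(b) Suppose some random variables satisfy $(A_0,A_1,A_2)\perp\!\!\!\perp(C_0,C_1,C_2)$ and $(A_i,B,C_i)\sim\theta_i(t)$ for $i=0,1,2$. Then $t\in S$.*

*Proof.* (a) Use $(P_tg,Qg^{-\top})$. The laws of the pairs depend only on $P\Lambda$ and $Q\Lambda$, which are unchanged.

The $b$-slice of the law of $(A_i,B,C_j)$ is $k^{-2}P^{(i)}M_bQ^{(j)\top}$. Here $P^{(0)}=P$, $Q^{(0)}=Q$, the other factors are blocks of $\Lambda^\top$, and $M_b(r,r')$ indicates that $B=b$. The substitution has the effect of replacing $M_b$ by $gM_bg^{-1}$. Now $M_b$ is a multiple of $I$ plus a matrix of the form $\Lambda Z\Lambda^\top$, so it commutes with $g$.

(b) The laws $\theta_1(t)$ and $\theta_2(t)$ force $B=(1_{A_1=C_1},1_{A_2=C_2})$. The slice $B=(1,1)$ of $\theta_0(t)$ then gives

$$(T_t)_{ac}/k=\sum_{r\in\Gamma}\Pr\big(A_0=a,(A_1,A_2)=r\big)\Pr\big(C_0=c,(C_1,C_2)=r\big).$$

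Apply Proposition 6(b). ∎

## 6. Obstructions

Each construction in this section builds the observed variables from (5) and some independent uniform labels. We let $p_t$ be the resulting signed law under $(P_t,Q)$. It is affine in $t$. It determines $T_t$, so it is injective in $t$.

The law is polynomial in $(P,Q)$, and nonnegative pairs are Zariski dense among pairs with unit column sums. Thus $p_t$ inherits every polynomial identity that holds for nonnegative pairs. In particular it lies in the Zariski closure of the model.

The law will depend only on the visible margins. Lemma 7(a) therefore gives $p_t\in\mathcal M(\mathcal G)$ for $t\in S$, and only the converse needs proof.

### The 3-cycle

**Proposition 8.** *The 3-cycle is universal.*

*Proof.* Let $U_1$ carry a label $I\in\{0,1,2\}$. Let $U_2$ carry $(A_0,A_1,A_2)$ and a label $J\in\{*,0,1,2\}$. Let $U_3$ carry $(C_0,C_1,C_2)$ and a label $J'\in\{*,0,1,2\}$. With $A_*$ and $C_*$ blank, put

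$$X_1=(I,J,A_I),\qquad X_3=(I,J',C_I),\qquad
X_2=\begin{cases}(J,J',B)&\text{if }J=J'=*,\\(J,J',A_{J'},C_J)&\text{otherwise.}\end{cases}$$

Given the labels, the law is a visible margin or a product of two.

Take any realization of $p_t$. Each label is reported twice, so by Lemma 1 the labels $I,J,J'$ are functions of $U_1,U_2,U_3$ respectively. Conditioning on labels therefore preserves the independence of the latents.

Given $(I,J,J')=(i,*,i)$, the last entry of $X_1$ is also reported by $X_2$. By Lemma 1 it is a function $A_i$ of $U_2$. Since $X_1$ does not use $U_3$, this holds almost surely on all of $\{I=i,J=*\}$. Likewise, on $\{I=i,J'=*\}$, the last entry of $X_3$ is a function $C_i$ of $U_3$.

Condition on $J=J'=*$, and let $B$ be the last entry of $X_2$. The triple $(A_i,B,C_i)$ is independent of $I$, so its law is $\theta_i(t)$. Lemma 7(b) gives $t\in S$. ∎

### General flat graphs

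**Proposition 9.** *A flat mDAG with an obstruction $(s,e,f,s')$ is universal.*

*Proof.* Each observed variable will be the tuple of the values we ask it to report. It is constant if there are none.

**Case 1. Some bidirected edge $h$ contains $V_A\cup V_C$.** Given a law for three variables, let all vertices of $V_A$, $V_B$ and $V_C$ report the first, second and third respectively. This is an injective linear map on tables. It sends the 3-cycle model into $\mathcal M(\mathcal G)$, using $U_h,U_e,U_f$.

Conversely, suppose the image of a table lies in $\mathcal M(\mathcal G)$. By Lemma 1, each set's common report depends only on latents whose edges contain that set. No edge contains all three sets. So the latents split into three independent groups, with the $i$th group unused by the $i$th report. This is a realization in the 3-cycle, and Proposition 8 applies.

**Case 2. No bidirected edge contains $V_A\cup V_C$.** Attach independent uniform labels $I,J\in\{0,1,2\}$ to $s,s'$, except that $I=J$ if $s=s'$. If $s$ is a vertex, let $X_s=I$. If it is a bidirected edge, put $I$ in $U_s$ and have all members of $s$ report it. Treat $s'$ in the same way.

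Put $(A_0,A_1,A_2)$ in $U_e$ and $(C_0,C_1,C_2)$ in $U_f$. The vertices of $V_A$, $V_B$ and $V_C$ report $A_I$, $B$ and $C_J$ respectively.

Let $D$ be the district containing $e\cup f$, and let $O=V\setminus D$. By flatness, any vertex among $s,s'$ lies in $O$. Thus

$$p_t(x)=q_t(x_D\mid x_O)/|\mathfrak X_O|,$$

where $q_t$ is the law of the reports when $X_O$ is set to $x_O$.

Take any realization of $p_t$. We first show that its factor $q_D$ equals $q_t$. For $v\in O$, the identity $p_t(x_{\le v})=p_t(x_{<v})/|\mathfrak X_v|$ is inherited from the construction. So (1) and (2) give $q_D=q_t$ wherever $q_t>0$. Both are nonnegative and sum to one over $x_D$, so they agree everywhere.

Now run the equations of $D$ with an independent uniform input $X_O$. Repeated reports agree almost surely, and Lemma 1 gives three facts.

- The report of $V_B$ does not depend on $s$ or $s'$.
- The reports of $V_A$ and $V_C$ have no latent argument in common.
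- If $s$ is bidirected, then $I$ depends only on $U_s$ and $X_O$, since no other edge contains $s$. The same holds for $s'$ and $J$.

The event $I=J=i$ therefore fixes $X_O$, and separately restricts each of $U_s,U_{s'}$ that is present.

For each $i=0,1,2$, set $X_O$ accordingly and draw fresh independent copies of these restricted latents. Keep the other latents the same for all three values of $i$. Call the resulting reports $A_i,B,C_i$. They have law $\theta_i(t)$. The first fact shows that $B$ does not depend on $i$, and the second gives $(A_0,A_1,A_2)\perp\!\!\!\perp(C_0,C_1,C_2)$. By Lemma 7(b), $t\in S$. ∎

## 7. Positive Distributions

### A geared graph

**Proposition 10.** *The unrelated confounding graph is positively universal. In the notation of Proposition 6, state-spaces of sizes $n+1$, $2$ and $n+1$ suffice.*

*Proof.* For a small $\epsilon\in(0,\frac14]$, put

$$E=\begin{pmatrix}\epsilon\mathbf 1^\top\\(1-\epsilon)I_n\end{pmatrix},\qquad \widetilde T=ET_tE^\top .$$

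Index $\widetilde T$ by $\{0,\dots,n\}$, so that $\widetilde T_{00}=\epsilon^2$. By Proposition 6(a), it has a $k\times k$ principal submatrix $\widetilde T_{KK}$, with $0\notin K$, whose least singular value is at least some $2\sigma>0$ independent of $t$ and $\epsilon$. Choose $\epsilon^2<\sigma/2$.

Fix a surjection $\kappa:\{0,\dots,n\}\to\Gamma$, and let $\omega(a)=1/|\kappa^{-1}(\kappa(a))|$. Define

$$p_t(a,1,c)=\frac{\widetilde T_{ac}}k\times\begin{cases}\frac12&a=c=0\\1&\text{otherwise,}\end{cases}\qquad
p_t(a,0,c)=\frac{\omega(a)\omega(c)}{k^2}\times\begin{cases}\frac{\epsilon^2}2&\kappa(a)=\kappa(c)\\1&\text{otherwise.}\end{cases}$$

This table is injective and affine in $t$, sums to one, and is positive for $t\in S$. The nested model of this graph is saturated, so every table summing to one lies in the Zariski closure (Evans, 2018).

Suppose $t\in S$. Let $U_2$ carry a uniform $r\in\Gamma$. Given $r$, let it also carry independent variables $A^0$, uniform on $\kappa^{-1}(r)$, and $A^1$, drawn from column $r$ of $EP_tg$. Let $U_3$ carry $r',C^0,C^1$ in the same way, using $EQg^{-\top}$.

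Put $X_2=1_{r=r'}$, except that $X_2$ is a fair coin when $r=r'$ and $A^1=C^1=0$. Then $X_1=A^{X_2}$ and $X_3=C^{X_2}$ give the law $p_t$.

Conversely, take any realization of $p_t$. Put $A^b=f_1(b,U_2)$ and $C^b=f_3(b,U_3)$. Let $\mu,\nu$ be the laws of $r=\kappa(A^0)$ and $r'=\kappa(C^0)$. For $i\ne j$,

$$\mu_i\nu_j\ge\Pr(r=i,r'=j,X_2=0)=k^{-2}. \tag{6}$$

For a permutation $\tau$ of $\Gamma$ without fixed points, this gives

$$1\le\sum_i\sqrt{\mu_i\nu_{\tau(i)}}\le\sum_i\frac{\mu_i+\nu_{\tau(i)}}2=1 .$$

So $\mu$ and $\nu$ are uniform, and (6) is an equality. Hence $X_2=1$ implies $r=r'$ almost surely.

Let $Y$ be the matrix of probabilities of $(A^1,C^1)$ given $r=r'$. It is a sum of $k$ nonnegative matrices of rank at most one. The difference $\Delta=Y-\widetilde T$ is nonnegative away from $(0,0)$ and sums to zero. Put $\delta=-\Delta_{00}\in[0,\epsilon^2]$.

Let $\ell=(1,-\frac\epsilon{1-\epsilon}\mathbf 1^\top)^\top$, so that $\ell^\top E=0$. Since $Y$ has rank at most $k$, the matrix

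$$\begin{pmatrix}\ell^\top Y\ell&\ell^\top Y_{\cdot K}\\Y_{K\cdot}\ell&Y_{KK}\end{pmatrix}
=\begin{pmatrix}\ell^\top\Delta\ell&\ell^\top\Delta_{\cdot K}\\\Delta_{K\cdot}\ell&Y_{KK}\end{pmatrix}$$

is singular. Its upper left entry is at most $-\delta/2$, and its off-diagonal blocks have norm at most $\delta$. The least singular value of $Y_{KK}$ is at least $2\sigma-\delta\ge\sigma$.

The Schur complement vanishes, so $\delta/2\le\delta^2/\sigma$. Since $\delta<\sigma/2$, we get $\delta=0$. Thus $Y=\widetilde T$, which has $(1-\epsilon)^2T_t$ as a submatrix. Proposition 6(b) gives $t\in S$. ∎

### A non-geared graph

For the 3-cycle, we add noise that every realization is forced to reproduce.

**Lemma 11.** *Let $\mathcal G$ be the 3-cycle, with finite state-spaces. There is an injective affine map $p\mapsto p^+$ from real tables summing to one to such tables on polynomially larger state-spaces, for which*

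$$p^+\in\mathcal M(\mathcal G)\iff p\in\mathcal M(\mathcal G).$$

*Moreover $p^+>0$ whenever $p\ge0$.*

The proof is in the appendix. The nested model of the 3-cycle is also saturated, so Propositions 8 and 10 and Lemma 11 prove Theorem 3.

## 8. Inequalities

**Corollary 12.** *Let $\mathcal G$ be flat with an obstruction, or be the unrelated confounding graph.*

*(a) For some finite state-spaces, $\mathcal M(\mathcal G)$ has no finite list.*

*(b) For every $m$ there are state-spaces of size polynomial in $m$ on which every finite Boolean combination of polynomial constraints defining $\mathcal M(\mathcal G)$ uses degree at least $2^m$. For unrelated confounding, sizes $O(m^2)$, $2$ and $O(m^2)$ suffice.*

*For the two graphs of Theorem 3, both statements hold even if the description need only be correct on strictly positive distributions. Part (a) then also holds for constraints given by real-analytic functions on the open simplex.*

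*Proof.* (a) Take

$$S=\{t\in[-1,1]^2:t_1\le0\text{ or }t_2\le0\}.$$

Substitute $p_t$ into a proposed list, including nonnegativity of the cells. Strict inequalities hold at the origin, and so nearby. Equations are pairs of weak inequalities. Near the origin, $S$ is therefore defined by finitely many inequalities $F_j(t)\ge0$, with each $F_j$ analytic and not identically zero.

Write $F_j=t_2^{d_j}G_j$ with $G_j(\cdot,0)\not\equiv0$. Choose a small $a>0$ with every $G_j(\pm a,0)\neq0$. The point $(-a,0)$ is interior to $S$, so each $d_j$ is even. Points just below $(a,0)$ are in $S$, so $G_j(a,0)>0$. But then points just above $(a,0)$ satisfy every constraint, and they are not in $S$.

(b) Take $S=\{t:|t_1|\le1,\ t_2=t_1^{2^m}\}$. Repeated squaring describes it by a quadratic system of size $O(m)$. In Proposition 6 we then have $k,F=O(m)$ and $n=O(m^2)$. All our state-spaces have size polynomial in $n$.

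Substitute $p_t$ into a proposed description, which does not raise degrees. The set $S$ has empty interior, so at each of its points one of the resulting nonzero polynomials must vanish. One polynomial therefore vanishes at infinitely many points of $S$. It is divisible by $t_2-t_1^{2^m}$, so has degree at least $2^m$.

Both arguments use only a neighbourhood of $S$. Under Theorem 3, $p_t$ is positive on such a neighbourhood. ∎

*Proof of Theorem 2.* Propositions 4 and 5 give $1\Rightarrow2\Rightarrow3$. If condition 1 fails, then $\mathcal G$ is universal by Proposition 9, and condition 3 fails by Corollary 12(a). ∎

Part (a) also limits the inflation method of Wolfe, Spekkens and Fritz (2019). By Farkas' lemma, feasibility of a linear program with a fixed matrix and a right side polynomial in $p$ amounts to a finite list. For the models in (a), no finite collection of such programs is an exact test, although the hierarchy is complete in the limit (Navascués and Wolfe, 2020).

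## 9. Summary

For flat mDAGs, and for all mDAGs on three vertices, there are just two possibilities.

- The graph is equivalent to one with a single latent per district. Its equality constraints can always be completed to a finite list.
- The graph is universal. For suitable state-spaces its inequalities cut out any prescribed compact semi-algebraic set, and no finite list need exist.

### Algebraic questions

Is every flat graph with an obstruction positively universal? Our general construction uses zero probabilities.

What are the smallest state-spaces with no finite list? Our results do not decide the binary 3-cycle.

Does the dichotomy hold for larger graphs with directed edges inside districts?

## References

Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

Bochnak, Coste and Roy. *Real Algebraic Geometry*. Springer, 1998.

Bonet. Instrumentality tests revisited. *UAI*, 2001.

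Branciard, Gisin and Pironio. Characterizing the nonlocal correlations created via entanglement swapping. *Phys. Rev. Lett.*, 2010.

Evans. Constraints on marginalized DAGs and their uses. Algebraic Statistics Workshop, NIMS, 2014.

Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 2016.

Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.

Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 2012.

Navascués and Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference*, 2020.

Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

Rosset, Gisin and Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.

Sachs, Gabriel, Evans and Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

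Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

Tian and Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.

Wolfe, Spekkens and Fritz. The inflation technique for causal inference with latent variables. *J. Causal Inference*, 2019.

## Appendix: Proof of Lemma 11

### The construction

By adding unused states, give all three variables a common state-space $\mathfrak X$ of size $h^2-2h$. The new state-space is $\Sigma=[h]^2$. Fix a bijection between $\Sigma$ and the symbols $(00,x)$, $(10,\gamma)$ and $(01,\gamma)$, where $x\in\mathfrak X$ and $\gamma\in[h]$. Each element of $\Sigma$ thus has a *flag*, which is $00$, $10$ or $01$.

Add to $U_i$ independent variables $M_i\sim\text{Bernoulli}(\epsilon)$ and $G_i,G_i'$ uniform on $[h]$. Here $\epsilon$ is a sufficiently small absolute constant. Define the new outputs as follows.

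| $M_iM_{i+1}$ | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| $X_i^+$ | $(00,X_i)$ | $(10,G_i')$ | $(01,G_{i+1})$ | $(G_i,G'_{i+1})\in\Sigma$ |

The law is $p^+=\sum_{m\in\{0,1\}^3}\pi_mq_m$, where $\pi_m=\Pr(M=m)$ and $q_m$ is the law given $M=m$. Each $q_m$ is affine in $p$, so the formula extends to signed tables.

We have $q_{000}=p$, and $q_{111}$ is uniform on $\Sigma^3$. This gives positivity, and the construction shows that $p\in\mathcal M(\mathcal G)$ implies $p^+\in\mathcal M(\mathcal G)$.

For $m\ne111$, the law $q_m$ is supported on the set $\mathcal C_m$ of outcomes with the following flags, where a dot is unrestricted.

| $m$ | 000 | 100 | 010 | 001 | 110 | 011 | 101 |
|---|---|---|---|---|---|---|---|
| $X_1^+$ | 00 | 10 | 01 | 00 | · | 01 | 10 |
| $X_2^+$ | 00 | 00 | 10 | 01 | 10 | · | 01 |
| $X_3^+$ | 00 | 01 | 00 | 10 | 01 | 10 | · |

These seven sets are disjoint. In particular, the map is injective.

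### The converse

Realize $p^+$ on $[0,1]^3$ with Lebesgue measure $\lambda$. For a region $R$, let $P_R$ be the unnormalized law of the output on $R$. Norms are $\ell_1$, and constants in $O(\cdot)$ are absolute.

**Claim.** Let $0<\delta\le\epsilon^3$. Suppose a product set $R$, with sides of measure at most $2\epsilon$, satisfies $\|P_R-\epsilon^3q_{111}\|\le\delta$. Then $p$ is within $O(\delta)$ of $\mathcal M(\mathcal G)$, and another such product set satisfies the bound with $\delta/2$.

The empty set satisfies the hypothesis with $\delta=\epsilon^3$. The model is closed (Rosset et al., 2018), so iterating the claim proves the lemma.

**Step 1. A reference point.** Let $Z$ be the set of points whose output is in no $\mathcal C_m$. Only $q_{111}$ gives mass to these outputs, so $\lambda(Z\setminus R)\le\delta$. Also, outputs outside $\mathcal C_{000}$ have probability at most $3\epsilon$.

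By Markov's inequality, there is a point $u$ with these properties.

- Its output is in $\mathcal C_{000}$, and each coordinate lies outside the corresponding side of $R$.
- On each coordinate line and plane through $u$, the set $Z$ has measure $O(\delta)$. (These lines and planes miss $R$.)
- On each coordinate line through $u$, outputs outside $\mathcal C_{000}$ have measure $O(\epsilon)$.

Along the line $(\omega,u_2,u_3)$, the second flag is $00$. So outside $Z$, the output lies in $\mathcal C_{000}$, $\mathcal C_{100}$ or $\mathcal C_{011}$. Call the corresponding sets of $\omega$ respectively $\Omega_1^0$, $\Omega_1^1$ and $T_1$. Define $\Omega_i^0,\Omega_i^1,T_i$ cyclically, and put

$$R_m=\prod_i\Omega_i^{m_i},\qquad \delta'=\|P_{R_{111}}-\epsilon^3q_{111}\|,\qquad \tau=\sum_i\lambda(T_i),\qquad \zeta=\delta+\delta'+\tau .$$

By the choice of $u$, we have $\delta'=O(\epsilon^3)$ and $\zeta=O(\epsilon)$.

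**Step 2. The flags.** At a point $(\omega_1,\omega_2,u_3)$, the second and third outputs equal outputs on the lines through $u$. If the point is outside $Z$, the table then determines the first flag in two situations:

- it is $ab$ on $\Omega_1^a\times\Omega_2^b$, for $ab\ne11$;
- it is $01$ on $T_1\times\Omega_2^0$.

Similarly, outside $Z$ on the plane through $u_2$, the third flag is $10$ when $\omega_1\in T_1$ and $\omega_3\in\Omega_3^0$.

Hence, apart from measure $O(\delta)$, the region $R_m$ produces outputs in $\mathcal C_m$ for $m\ne111$, and $T_1\times\Omega_2^0\times\Omega_3^0$ produces outputs in $\mathcal C_{011}$. The cyclic analogues hold too.

**Step 3. The measures.** The eight sets $R_m$ cover all but $O(\zeta)$ of the cube. Restricting $p^+$ to each $\mathcal C_m$ therefore gives

$$\|P_{R_m}-\pi_mq_m\|=O(\zeta)\qquad\text{for all }m. \tag{7}$$

Summing total masses gives $\lambda(\Omega_i^1)=\epsilon+O(\zeta)$ and $\lambda(\Omega_i^0)=1-\epsilon+O(\zeta)$. Multiplying these gives the sharper estimates

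$$\lambda(R_{011})=\pi_{011}+O(\epsilon\zeta),\qquad\lambda(R_{111})=\epsilon^3+O(\epsilon^2\zeta).$$

Now count the mass of $\mathcal C_{011}$. By Step 2,

$$\pi_{011}+\epsilon^3q_{111}(\mathcal C_{011})\ge\lambda(R_{011})+\tfrac12\lambda(T_1)+P_{R_{111}}(\mathcal C_{011})-O(\delta).$$

Summing the three cyclic versions gives $\tau=O(\delta+\delta'+\epsilon\zeta)$. For small $\epsilon$, it follows that $\zeta=O(\delta+\delta')=O(\epsilon^3)$. In particular $\epsilon/2\le\lambda(\Omega_i^1)\le2\epsilon$.

**Step 4. The noise.** By (7), for $m\ne111$ the conditional law on $R_m$ is within $\theta=O(\zeta/\epsilon^2)$ of $q_m$.

On $R_{110}$, the first coordinate of $X_1^+$ equals the symbol $\gamma$ reported by $X_3^+$, except with conditional probability $\theta$. Fixing a suitable $\omega_3\in\Omega_3^0$ gives a function $G_1$ on $\Omega_1^1$ that agrees with both, except with probability $O(\theta)$. Define all the $G_i$ and $G_i'$ in this way.

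On $R_{100}$, the outputs display $(G_1,G_1')$ except with probability $O(\theta)$. So this pair is within $O(\theta)$ of uniform on $[h]^2$, and likewise for the other two pairs.

On $R_{111}$, the three pairs are independent, and $X_i^+=(G_i,G_{i+1}')$ except with probability $O(\theta)$. Therefore

$$\delta'=O(\epsilon^2\zeta+\epsilon^3\theta)=O\big(\epsilon(\delta+\delta')\big).$$

For small $\epsilon$ this gives $\delta'\le\delta/2$, so $R_{111}$ is the required product set.

Finally, conditioning the latents on $R_{000}$ preserves their independence. By (7), it gives a 3-cycle law within $O(\delta)$ of $p$. Replacing outputs whose flag is not $00$ by a fixed state of $\mathfrak X$ puts this law on the original state-space, and proves the claim. ∎
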